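# INTERSECTIONS OF REGULAR PATTERN LANGUAGES ARE HARD TO LEARN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Sato and Mukouchi proved that unions of at most $k$ intersections of regular pattern languages are inferable from positive examples, and gave a condition under which the intersections would be inferable in polynomial time. We show that the condition is false, and we prove lower bounds that do not depend on their method. They hold for every fixed $k$ and every finite alphabet with at least two letters.

Consistent and conservative inference within the class needs exponentially large expressions. If each intersection has at most $m$ patterns, for a fixed $m\ge2$, such inference is possible in polynomial time if and only if P = NP. For arbitrary learners, intersections of two patterns require exponentially large characteristic samples, and intersections of three require exponentially many mind changes.

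We also embed Boolean formulas exactly: adding one pattern to a fixed intersection removes from it just the codes of the assignments that falsify a given formula. Hence, if there are pseudorandom functions with formulas of polynomial size, learning intersections of $m$ patterns of length $N$ with membership queries takes time $N^{\Theta(m)}$.

*Mathematics Subject Classification.* 68Q32, 68Q17, 68Q45.

*Key words and phrases.* Regular pattern, intersection, inductive inference, minimal generalization, membership query.

**1 Introduction.** A regular pattern describes the strings in which given constant words occur in a given order. The languages of such patterns are a basic example of efficient learning. Shinohara [20] showed that they are polynomial time inferable from positive examples, in the framework of Gold [10] and Angluin [1, 2]. Arimura, Shinohara and Otsuki [6] extended this to unions of at most $k$ of them, over alphabets that are large relative to $k$ (see also [19]).

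Sato and Mukouchi [18] added intersections, which require several motifs at once. They proved that the class $\mathcal{RPL}_*$ of all finite intersections is inferable from positive examples, and so is the class $\mathcal{RPL}_*^k$ of unions of at most $k$ such intersections. They then turned to efficiency. They showed that $\mathcal{RPL}_*$ is polynomial time inferable if the set $\mathrm{mg}\,S$ of minimal generalizations of a sample $S$ is computable in polynomial time. For $\mathcal{RPL}_*^k$ they gave characteristic sets and a syntactic criterion for containment. Whether either class is efficiently learnable was left undecided.

In this paper we answer that question in the negative, for four measures of efficiency. The results hold for every fixed $k\ge1$ and every finite alphabet with at least two letters.

- *Updating time.* With at most $m$ patterns in each intersection, for a fixed $m\ge2$, consistent and conservative polynomial time inference within the class is possible if and only if P = NP (Theorem 1). With no bound on $m$, it needs expressions of exponential size, and $\mathrm{mg}\,S$ can be exponentially large (Theorem 2).
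- *Examples.* If intersections of two patterns are allowed, characteristic samples must have exponential size (Theorem 4).
- *Mind changes.* If intersections of three patterns are allowed, every learner can be forced to make exponentially many mind changes, in the size of the target and of the first example (Theorem 5).
- *Queries.* If there are pseudorandom functions with formulas of polynomial size, then prediction with membership queries takes time $N^{\Theta(m)}$ for $m$ patterns of length $N$ (Theorem 6).

Theorems 2, 4 and 5 use no unproved assumption. For $\mathcal{RPL}_*$, the bounds of Theorems 4 and 5 are optimal up to the base of the exponential.

The closest earlier results are as follows. Consistency with positive and negative examples is NP-complete for a single regular pattern [14]. Buzzega et al. [9] showed that, unless P = NP, the maximal common subsequences of many strings over an unbounded alphabet cannot be listed in output-polynomial time. A single subsequence pattern is cryptographically hard to learn from random labelled examples [4]. Membership queries change the picture: they make a regular pattern learnable from one positive example [13], and bounded unions reduce to deterministic automata [12]. Hardness in spite of membership queries is known for much richer intersections, namely those of arbitrary automata [5] and regular expressions with intersection [7].

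Those two classes can reject every string that is not the code of a Boolean assignment. Patterns with variables impose no upper bound on length, so our intersections contain infinitely many malformed strings, and queries about these might reveal the target. Our main construction (Theorem 3) removes this difficulty. The pattern that evaluates the formula accepts every malformed string of the intersection, whatever the formula is.

**2 Preliminaries.** Let $\Sigma$ be a fixed finite alphabet containing two different letters $a$ and $b$. We write a *regular pattern* as a nonempty string over $\Sigma\cup\{x\}$, where each occurrence of $x$ stands for a different variable. Its language $L(p)$ is obtained by replacing these occurrences, independently, by nonempty strings over $\Sigma$. All patterns below are regular.

For a nonempty finite set $P$ of patterns, put $I(P)=\bigcap_{p\in P}L(p)$. The class $\mathcal{RPL}_m^k$ consists of the languages that have an *expression*
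$$I(P_1)\cup\dots\cup I(P_{k'}),\qquad 1\le k'\le k,\quad \sharp P_j\le m .$$
We write $m=*$ when there is no bound on $\sharp P_j$. Thus $\mathcal{RPL}_*=\mathcal{RPL}_*^1$. By $\mathrm{mg}\,S$ we denote the set of regular patterns that generate all strings of $S$ and are minimal with this property in the instance order.

The language $L(p)$ is accepted by a deterministic automaton with at most $|p|+2$ states. It is obtained in polynomial time by joining the string matching automata of the constant words of $p$ (cf. [20]).

A *text* for a nonempty language is an infinite sequence that lists exactly its strings. A machine *infers* a class if, on every text for a language of the class, its guesses converge to a name of that language. It is *consistent* if each guess contains the examples read so far. It is *conservative* if it changes its guess only on an example outside the guessed language.

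We call a class *polynomial time inferable* if it is inferred by a consistent and conservative machine that produces each guess in time polynomial in the total length of the examples read (cf. [1, 6]). The guesses must name languages of the class. Any system of names is allowed in which membership is decidable in polynomial time from the name and the string.

Note that the definition in [18] mentions only the updating time. That requirement alone can always be met by postponing computation [16]. The method of [6, 18, 20] is to compute a language of the class that is minimal, under inclusion, among those containing the sample. This is the *MINL problem*, and it corresponds to our definition by two standard facts.

- Each guess $H$ of a consistent and conservative machine inferring the class is minimal. Otherwise the examples could be continued to a text for a smaller language of the class, on which the machine would keep $H$ forever.
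- Conversely, a machine that moves to a minimal language whenever its guess becomes inconsistent infers any class of finite elasticity [6, 21]. The classes $\mathcal{RPL}_m^k$ have finite elasticity by [18, Theorem 2].

A string $q$ over $\Sigma\cup\{x\}$ *embeds* in $w$ if some strictly increasing map from the positions of $q$ to those of $w$ sends each constant to an equal letter. This holds if and only if the *greedy* map, which always takes the earliest possible position, succeeds. A pattern is *sparse* if it begins and ends with $x$ and has no two adjacent constants.

**Lemma 1** *If $q$ is sparse, then $w\in L(q)$ if and only if $q$ embeds in $w$.*

*Proof.* A substitution gives an embedding by choosing one letter in the image of each variable. Given an embedding, every maximal stretch of unused letters is adjacent to the image of a variable and can be added to it. ∎

**3 Minimal generalizations and polynomial time inference.** We encode satisfiability in a sample. As in [9], each clause gives one string, in which a fixed string is altered at the places of its literals.

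Fix $k,n\ge1$. A *clause* is a set of literals over $z_1,\dots,z_n$ with no complementary pair. The empty clause is false. For an assignment $y\in\{0,1\}^n$, let $C_y$ be the clause of the $n$ literals that are false under $y$. For a clause $C$, put
$$w_C=a^k\,(b\,u_1\,ba)\cdots(b\,u_n\,ba)\,a^k,\qquad 
u_i=\begin{cases}a&\text{if }z_i\in C,\\ bbb&\text{if }\neg z_i\in C,\\ b&\text{otherwise.}\end{cases}$$
Let $p_0=a^k(xxxa)^na^k$ and $\ell=4n+2k+1$. Then $L(p_0)$ contains $a^\ell$ and every $w_C$. An *$a$-pattern* is a pattern with no constant other than $a$.

**Lemma 2** *Let $q$ be an $a$-pattern.*

1. *If $w_\emptyset\in L(q)$, then $L(p_0)\subseteq L(q)$.*
2. *If $C\subseteq C'$ and $w_C\in L(q)$, then $w_{C'}\in L(q)$.*
3. *If $w_C\notin L(q)$, then some assignment falsifies $C$ and satisfies every clause $C'$ with $w_{C'}\in L(q)$.*

*Proof.* In a string of $L(q)$, each $b$ lies in the image of a variable, so it may be replaced by any nonempty string. This gives (1) and (2).

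For (3) we use the following rule, which resembles the cancellation rule for the subword order in [8]:
$$u\,bab\,v\in L(q)\ \text{ and }\ u\,b^5v\in L(q)\quad\Longrightarrow\quad u\,bbb\,v\in L(q).$$
Consider a match of $q$ with $u\,bab\,v$. If the displayed $a$ lies in the image of a variable, we replace it by $b$. Otherwise $q=q'aq''$ with $ub\in L(q')$ and $bv\in L(q'')$. Then $q'$ ends with $x$ and $q''$ begins with $x$. In a match with $u\,b^5v$, the same constant of $q$ falls in $u$ or in $v$. If it falls in $u$, a prefix of $u$ belongs to $L(q'a)$. The remainder of $u\,bbb\,v$ ends with $bv$, so it belongs to $L(q'')$. The other case is symmetric, and the rule follows.

Suppose $w_C\notin L(q)$. If $z_i$ does not occur in $C$, the rule shows that one of $z_i,\neg z_i$ can be added to $C$ so that the string stays outside $L(q)$. Repeating this, we reach $C_y\supseteq C$ with $w_{C_y}\notin L(q)$. A clause $C'$ falsified by $y$ is a subset of $C_y$, so $w_{C'}\notin L(q)$ by (2). ∎

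For an assignment $y$, let $q_y=x^k\,r_1\cdots r_n\,x^{k+1}$, where $r_i=xa$ if $y_i=1$ and $r_i=xxxx$ if $y_i=0$. This is a sparse $a$-pattern.

**Lemma 3** *We have $a^\ell\in L(q_y)$. Moreover, $w_C\in L(q_y)$ if and only if $y$ satisfies $C$.*

*Proof.* The first claim holds because $|q_y|\le\ell$.

Suppose that $y$ falsifies $C$. Then $u_i\in\{b,bbb\}$ when $y_i=1$, and $|u_i|=1$ when $y_i=0$. So the greedy map ends each $r_i$ at the last letter of the factor $bu_iba$. Only $a^k$ is left for $x^{k+1}$, and the map fails.

Suppose that $y$ satisfies $C$. By Lemma 2(2), we may assume that $C$ is a single literal, on the variable $z_i$. Embed $r_j$ in the $j$th factor for $j<i$. The $i$th factor is $baba$ if $r_i=xa$, and $b^5a$ if $r_i=xxxx$. In both cases $r_i$ leaves the final $ba$ unused. Each later $r_j$ embeds in the unused $ba$ followed by the first two letters of its own factor $bbba$, and again leaves $ba$. Finally, $x^{k+1}$ embeds in $ba\,a^k$. ∎

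For a set $F$ of clauses, read as their conjunction, put
$$S_F=\{a^\ell\}\cup\{w_C\mid C\in F\},\qquad A=\{a^i\mid 1\le i<k\}.$$

**Lemma 4** *Let $m\ge2$ or $m=*$. Let $H=I(P_1)\cup\dots\cup I(P_{k'})$ be any expression of a language that is minimal in $\mathcal{RPL}_m^k$ among those containing $A\cup S_F$.*

1. *For some $j$, $S_F\subseteq I(P_j)$ and $H=A\cup I(P_j)$.*
2. *$w_\emptyset\in H$ if and only if $F$ is unsatisfiable.*
3. *If $m=*$, then $w_C\in H$ if and only if $F$ implies $C$.*

*Proof.* Suppose that some $I(P_j)$ contains a string of $A$ and another string. Each member of $P_j$ is then an $a$-pattern of length less than $k$ that has a variable. Its language therefore contains $a^k\Sigma^*a^k$, and so $S_F\subseteq I(P_j)$. If there is no such $j$, then $k-1$ of the intersections are the singletons of $A$, and the remaining one contains $S_F$. In either case $A\cup I(P_j)$ belongs to the class, contains the sample and is contained in $H$. This proves (1).

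Since $a^\ell\in I(P_j)$, all members of $P_j$ are $a$-patterns. If $F$ implies $C$, each of them generates $w_C$, by Lemma 2(3). This proves the "if" parts of (2) and (3).

Now let $y$ satisfy $F$. By Lemma 3, $S_F\subseteq L(q_y)$. If $w_\emptyset\in H$, then $L(p_0)\subseteq I(P_j)$ by Lemma 2(1). The language $A\cup I(\{p_0,q_y\})$ then contains the sample, is contained in $H$ and omits $w_\emptyset$. This contradicts minimality and proves (2).

If $m=*$, minimality gives $H=A\cup I(P_j\cup\{q_y\})$. So $w_C\notin H$ for every clause $C$ that $y$ falsifies. This proves (3). ∎

**Theorem 1** *Let $k\ge1$ and $m\ge2$ be fixed integers. The class $\mathcal{RPL}_m^k$ is polynomial time inferable if and only if $\mathrm{P}=\mathrm{NP}$. The class $\mathcal{RPL}_*^k$ is not polynomial time inferable unless $\mathrm{P}=\mathrm{NP}$.*

*Proof.* Suppose that one of these classes is polynomial time inferable. Present the strings of $A\cup S_F$ to the machine, and test whether its last guess contains $w_\emptyset$. The guess is minimal, so by Lemma 4(2) this decides satisfiability in polynomial time.

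Conversely, let $\mathrm{P}=\mathrm{NP}$ and let $m$ be finite. Given a sample $S$, call an expression *short* if none of its patterns is longer than the longest string of $S$. Any expression containing $S$ becomes short when the intersections disjoint from $S$ are deleted. It therefore suffices to find a language that is minimal among the short expressions containing $S$.

These expressions have polynomial size. As $k$ and $m$ are fixed, inclusion between them is decidable in polynomial time by product automata. Hence minimality is in coNP, and under $\mathrm{P}=\mathrm{NP}$ a minimal expression is found by prefix search. ∎

Note that for $m=1$ and a sufficiently large alphabet the class is polynomial time inferable [6]. For $m\ge2$, enlarging the alphabet does not help.

When the guesses are expressions and $m=*$, no assumption is needed.

**Theorem 2** *Let $k\ge1$ and let $n\ge2$ be even. There is a sample $S$ of $n+k$ strings, each of length at most $4n+2k+2$, such that every expression of a minimal language of $\mathcal{RPL}_*^k$ containing $S$ has at least*
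$$\frac{2^{n/2}}{4n+2k+3}$$
*patterns. For $k=1$, this is also a lower bound on $\sharp\,\mathrm{mg}\,S$.*

*Proof.* Let $F$ consist of the $n$ two-literal clauses which say that $z_i=z_{i+n/2}$ for $1\le i\le n/2$. Put $S=A\cup S_F$, and take $P_j$ from Lemma 4(1). By Lemma 4(3), $w_{C_y}\notin I(P_j)$ if and only if $y$ satisfies $F$.

For each of the $2^{n/2}$ satisfying assignments $y$, choose $q\in P_j$ with $w_{C_y}\notin L(q)$. Record $q$, and record the state of its automaton after reading $w_{C_y}$ up to the end of the factor number $n/2$.

Suppose that two different satisfying assignments $y,y'$ have the same record. Let $y''$ consist of the first half of $y$ and the second half of $y'$. Then $w_{C_{y''}}\notin L(q)$, although $y''$ does not satisfy $F$. This is impossible, so all records differ. Each $q\in P_j$ generates $a^\ell$, and hence its automaton has at most $\ell+2$ states. The bound follows.

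For $k=1$, the language $I(\mathrm{mg}\,S)$ is the least member of the class that contains $S$. ∎

Thus no consistent and conservative machine that guesses expressions infers $\mathcal{RPL}_*^k$ with polynomial updating time. Also, the hypothesis of [18, Theorem 4] is false.

**4 Boolean formulas and intersections of regular pattern languages.** A *formula* is built from literals by binary $\wedge$ and $\vee$. Its *size* is its number of leaves. A *chain* is a Boolean function of the form
$$l_1\circ_1\bigl(l_2\circ_2(\cdots(l_r\circ_r\mathrm{true})\cdots)\bigr),$$
where each $\circ_i$ is $\wedge$ or $\vee$, and the variables of the literals $l_1,\dots,l_r$ have strictly increasing indices.

Let $P$ be a set of patterns and let $e:\{0,1\}^n\to I(P)\cap\{a,b\}^N$ be injective. We say that $(P,e)$ *represents* a family of Boolean functions *with length $N$* if, for every $F$ in the family, there is a sparse pattern $q_F$ of length at most $N$ such that
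$$I(P\cup\{q_F\})=I(P)\setminus\{e(z)\mid F(z)=0\}.$$
This is an equality between subsets of $\Sigma^+$, with no restriction on the strings. The patterns of $P$ have length at most $N$, since they generate strings of that length.

**Theorem 3**

1. *The chains over $n$ variables are represented with $\sharp P=2$ and length $N=505n$.*
2. *Let $\mu,d,s\ge1$. The formulas of size at most $s$ over $\mu d$ variables are represented with $\sharp P\le4\mu+2$ and length $N$ polynomial in $\mu$, $2^d$ and $s$.*

*In both cases, time polynomial in $N$ suffices to compute $P$ and $e$, to recognize the range of $e$, and to invert $e$.*

We first work with strings of a fixed length $T$ over an auxiliary alphabet $\Gamma=\{1,\dots,g\}$. A *frame* is a string $f\in(\Gamma\cup\{\square\})^T$. Its positions holding $\square$ are *free*, and the others are *fixed*. A string $v\in(\Gamma\cup\{\bot\})^T$ *fits* $f$ if it agrees with $f$ at the fixed positions. Here $\bot$ is a new symbol that stands for a malformed letter.

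A *list* is a finite nonempty sequence of nonempty strings over $\Gamma$. We say that $v$ *contains* the list if its entries occur in $v$ as factors, in order and without overlap. A *system* consists of a frame and some lists. Its set $V$ of *solutions* consists of the strings that fit the frame and contain every list. The system is *proper* if $V\subseteq\Gamma^T$.

A *program of width* $W\ge2$ consists of a threshold $\theta$ and a sequence of instructions, attached to strictly increasing positions $t$. It reads $v\in V$ and acts on a counter that starts at $0$. There are two kinds of instructions.

- $\mathrm{test}(t,\gamma,i)$ adds $1$ to the counter if $v_t=\gamma$ and the counter equals $i$.
- $\mathrm{down}(t)$ subtracts $1$ unless the counter is $0$. It is allowed only at fixed positions.

We require $0\le i,\theta\le W-2$, so the counter never exceeds $W-1$. The program *accepts* $v$ if the final value is at most $\theta$.

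**Lemma 5** *Consider a proper system with $\rho$ lists, and let $W\ge2$. Put $B=(g+1)W+1$ and $N=(7B+10)T$. There are a set $P$ of at most $\rho+1$ patterns and an injection $h:V\to I(P)\cap\{a,b\}^N$ with the following property. For every program of width $W$, there is a sparse pattern $q$ of length at most $N$ such that*
$$I(P)\setminus L(q)=\{h(v)\mid v\in V\text{ is not accepted}\}.$$

*Proof.* Put $K=3B+2$ and $M=b\,a^Kb$. For $\gamma\in\Gamma$, let
$$c(\gamma)=a^{\gamma W}\,b\,a^{(g+1-\gamma)W},\qquad h(\gamma)=b\,M\,c(\gamma)\,M\,b .$$
Then $|c(\gamma)|=B$ and $|h(\gamma)|=7B+10$. Extend $h$ to a morphism, which is injective.

For $v\in\Gamma^T$, the *cell* $c(v_t)$ occupies positions $o_t+1,\dots,o_t+B$ of $h(v)$, where $o_t$ does not depend on $v$. The runs $a^K$ before and after it occupy the intervals
$$[o_t-K,\ o_t-1]\qquad\text{and}\qquad[o_t+B+2,\ o_t+B+K+1].$$
Let $\pi(t,\gamma)=o_t+\gamma W+1$. The letter of $h(v)$ at $\pi(t,\gamma)$ is $b$ exactly when $v_t=\gamma$. All letters at distance $1,\dots,W-1$ from that position are $a$.

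*The patterns.* The first pattern of $P$ is obtained from the frame by replacing each $\gamma$ by $h(\gamma)$ and each $\square$ by $bMx^BMb$. For each list $(u_1,\dots,u_r)$, the set $P$ also has the pattern
$$x\,h'(u_1)\,x\,h'(u_2)\cdots x\,h'(u_r)\,x,$$
where $h'(u)$ is $h(u)$ without its first and last letters. The omitted letters supply nonempty images for the variables, so $h(V)\subseteq I(P)$.

Given a program, let $q^\circ$ be the pattern of length $N-\theta$ that has

- the constant $a$ at position $\pi(t,\gamma)-i$ for each instruction $\mathrm{test}(t,\gamma,i)$,
- the constant $a$ at position $\pi(t,f_t)$ for each instruction $\mathrm{down}(t)$,
- a variable at every other position.

The constant of an instruction attached to $t$ lies in $[o_t+1,o_t+B]$. Obtain $q$ from $q^\circ$ by deleting the variable that follows the constant of each down instruction. Then $q$ is sparse.

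Let $w\in I(P)$. The first pattern gives a factorization
$$w=(bMw_1Mb)\cdots(bMw_TMb),$$
with $|w_t|\ge B$ for all $t$, and $w_t=c(f_t)$ at fixed positions. We show that either $w\in L(q)$ or $w\in h(V)$.

*Case 1: some $w_t$ has the factor $a^K$.* Delete letters so that $w_t$ becomes $a^K$ and every other $w_{t'}$ has length $B$. The resulting subsequence $w'$ of $w$ has length $N+2B+2$. For every $t'$, all letters of $w'$ in the interval
$$[o_{t'}+B+2,\ o_{t'}+2B+1]$$
are $a$. For $t'<t$, the interval lies in the run after cell $t'$. For $t'=t$, it lies in the new cell $a^K$. For $t'>t$, it lies in the run before cell $t'$, which has moved to $[o_{t'}-B,\ o_{t'}+2B+1]$.

So the map $j\mapsto j+B+1$ embeds $q^\circ$ in $w'$. Hence $q$ embeds in $w$, and $w\in L(q)$ by Lemma 1.

*Case 2: no $w_t$ has the factor $a^K$.* The $2T$ displayed copies of $M$ are then its only occurrences in $w$. Put $v_t=\gamma$ if $w_t=c(\gamma)$, and $v_t=\bot$ if there is no such $\gamma$. The string $v$ fits the frame.

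Consider an occurrence of $Mc(\gamma)M$ in $w$. Since $B<K$, it uses two consecutive copies of $M$. Consecutive copies are separated by $bb$ or by some $w_t$, and $c(\gamma)\ne bb$. So the occurrence is a displayed factor $Mw_tM$ with $v_t=\gamma$.

The string $h'(u)$ consists of such factors joined by $bb$. Therefore each of its occurrences in $w$ comes from an occurrence of $u$ in $v$, and order and disjointness are preserved. It follows that $v$ contains every list. Thus $v\in V\subseteq\Gamma^T$ and $w=h(v)$.

*The strings $h(v)$.* It remains to show, for $v\in V$, that $q$ embeds in $h(v)$ if and only if the program accepts $v$. Run the greedy map. The *delay* of a symbol of $q$ is the position of its image minus its position in $q^\circ$. The delay starts at $0$ and changes only at constants and at deleted variables. We claim that it follows the counter.

Suppose that both equal $\delta$ before $\mathrm{test}(t,\gamma,i)$. The first position available to the constant is $\pi(t,\gamma)-i+\delta$, and $|\delta-i|\le W-1$. The letter there is $b$ exactly when $\delta=i$ and $v_t=\gamma$. In that case the next letter is $a$, so the delay grows by $1$. Otherwise the delay is unchanged.

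The constant of $\mathrm{down}(t)$ acts as $\mathrm{test}(t,f_t,0)$ and gives the delay $\max(\delta,1)$. The deleted variable then reduces it to $\max(\delta-1,0)$. This proves the claim.

The last symbol of $q$ has position $N-\theta$ in $q^\circ$. So the greedy map succeeds exactly when the final counter is at most $\theta$. ∎

We next construct proper systems. Fix $D\ge1$ and disjoint pairs of letters $(\alpha_j,\beta_j)$. A *group of type $j$* is the string $\alpha_j^{D+1}\square^D\beta_j^{D+1}$. Consider a frame that is a concatenation of groups and of *separators*, which are letters outside the pairs. Its *shape list* has one entry for each group, in order. The entry for a group of type $j$ is $\alpha_j^{D+1}\beta_j^{D+1}$.

**Lemma 6** *A string fitting such a frame contains the shape list if and only if the free part of each group is $\alpha_j^{\,y}\beta_j^{D-y}$ for some $0\le y\le D$, where $j$ is the type of the group.*

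*Proof.* The condition is clearly sufficient. Conversely, no $D+1$ consecutive positions are free, so each half of an occurrence of $\alpha_j^{D+1}\beta_j^{D+1}$ includes a fixed position. The occurrence thus includes a fixed $\alpha_j$ whose next fixed position holds $\beta_j$. These two positions enclose the free part of a group of type $j$, which then has the stated form. Disjoint occurrences cover different free parts, and there are as many entries as groups. ∎

We call $y$ the *value* of the group.

Write $\mathrm{inc}(i)$ for the step that changes the counter value $i$ to $i+1$ and fixes all other values. Write $\mathrm{inc}(i\mid l)$ for the same step, performed only if the condition $l$ is false. A step $\mathrm{inc}(i)$ can be implemented as $\mathrm{test}(t,f_t,i)$ at any fixed position $t$. The next lemma is the familiar short-circuit evaluation of a formula, arranged so that the order of the states is preserved.

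**Lemma 7** *Let $G$ be built by binary $\wedge$ and $\vee$ from $s$ leaves, and let $r$ be its number of $\vee$-gates. For every $i\ge0$, there is a sequence $\Pi(G,i)$ of at most $s^2$ steps that takes the value $i$ to $i+r$ if $G$ is true, and to $i+r+1$ otherwise. Each step is $\mathrm{inc}(j)$ or $\mathrm{inc}(j\mid l)$, where $i\le j\le i+r$ and $l$ is a leaf.*

*Proof.* For a leaf $l$, take $\mathrm{inc}(i\mid l)$. Let $U(j,j')$ be the sequence $\mathrm{inc}(j),\dots,\mathrm{inc}(j'-1)$. It takes the values in $[j,j']$ to $j'$ and fixes the others. Let $G_1,G_2$ have $s_1,s_2$ leaves and $r_1,r_2$ gates $\vee$.

For $G=G_1\vee G_2$ we have $r=r_1+r_2+1$. Take
$$\Pi(G_1,i),\quad \Pi(G_2,i+r_1+1),\quad U(i+r_1,\,i+r).$$
If $G_1$ is true, the second part fixes the value $i+r_1$, and the third moves it to $i+r$. If $G_1$ is false, the second part produces the required value, and the third fixes it.

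For $G=G_1\wedge G_2$ we have $r=r_1+r_2$. Take
$$\Pi(G_1,i),\quad U(i+r_1+1,\,i+r+1),\quad \Pi(G_2,i+r_1).$$
If $G_1$ is false, the second part produces $i+r+1$, and the third fixes it. If $G_1$ is true, the second part fixes $i+r_1$, and the third produces the required value.

In both cases there are at most $s_1^2+s_2^2+s_2\le s^2$ steps. ∎

*Proof of Theorem 3.* (1) Take $D=1$, the frame $(\alpha\alpha\square\beta\beta)^n$ and its shape list. By Lemma 6 the system is proper. Its solutions correspond to the assignments $z\in\{0,1\}^n$, where $z_i$ is the value of the $i$th group.

We evaluate a chain from left to right. The counter values $0,1,2$ mean true, undecided and false. Begin with $\mathrm{inc}(0)$ at the first position of the frame.

- For "$l\,\wedge$", perform $\mathrm{inc}(1\mid l)$ at the free position of the group of $l$.
- For "$l\,\vee$", perform $\mathrm{inc}(2)$, $\mathrm{inc}(1\mid l)$ and down at the second, third and fourth positions of that group.

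The latter sequence fixes $0$ and $2$. It takes $1$ to $0$ if $l$ is true, and to $1$ otherwise. With $\theta=1$, the program accepts exactly when the chain is true. Apply Lemma 5 with $g=2$, $W=4$ and $T=5n$. Then $B=13$ and $N=505n$.

(2) Put $D=2^d-1$, and read an assignment as $\mu$ binary numbers $y_1,\dots,y_\mu\in[0,D]$. Call the conditions $y_j\ge r$ and $y_j<r$, for $1\le r\le D$, *atoms*. A literal is a disjunction of $2^{d-1}$ equalities of the form $y_j=\text{constant}$, and each equality is a conjunction of at most two atoms. So a formula of size at most $s$ is equivalent to a formula $G$ with at most $s'=2^ds$ leaves, all of them atoms.

Let $R=2s'^2$, and let $\Phi$ be the concatenation of one group of each type $1,\dots,\mu$. Use the frame
$$\tau_0\,\Phi\,\tau_1\,\Phi\,\tau_2\cdots\Phi\,\tau_R$$
with distinct separators $\tau_t$. Besides the shape list, take two lists for each of the $2\mu$ letters $\gamma$ in the pairs. One runs through $\tau_0,\tau_2,\dots,\tau_R$, and the other through $\tau_1,\tau_3,\dots,\tau_{R-1}$. Both have $3D+2$ one-letter entries $\gamma$ between any two successive separators. There are $4\mu+1$ lists in all, and the system is proper by Lemma 6.

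In a string that fits the frame and contains the shape list, each separator occurs once. The other lists therefore say that any two consecutive copies of $\Phi$ together hold at least $3D+2$ occurrences of each $\gamma$. If their groups of type $j$ have values $y$ and $y'$, they hold $2D+2+y+y'$ letters $\alpha_j$ and $4D+2-y-y'$ letters $\beta_j$. So the lists say exactly that $y+y'=D$. Thus the solutions correspond to the assignments: all odd copies of $\Phi$ carry $(y_1,\dots,y_\mu)$, and all even copies carry $(D-y_1,\dots,D-y_\mu)$.

Implement the $\nu$th step of $\Pi(G,0)$ as follows. If it is unconditional, attach it to $\tau_{2\nu-1}$. If its atom is $y_j\ge r$ or $y_j<r$, attach it to the $r$th free position of the group of type $j$ in copy $2\nu-1$. That position holds $\alpha_j$ when $y_j\ge r$ and $\beta_j$ otherwise, so the step is a test instruction.

Let $\theta\le s'-1$ be the number of $\vee$-gates of $G$. By Lemma 7, we obtain a program of width $W=s'+1$ that accepts exactly when $G$ is true. The system and $W$ do not depend on $G$, and $g,T,W$ are polynomial in $\mu,2^d,s$. Lemma 5 now applies.

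In both parts, $e(z)$ is the image under $h$ of the solution corresponding to $z$. The claims about computation follow from the explicit forms of $h$ and $P$. ∎

**5 Examples, mind changes and membership queries.** A finite set $S\subseteq L$ is a *tell-tale* of $L$ in a class if no language $L'$ of the class satisfies $S\subseteq L'\subsetneq L$ [2].

Suppose that a learner has, for each language $L$ of the class, a *characteristic sample* $S_L\subseteq L$. This means that it outputs $L$ on every finite sample between $S_L$ and $L$ (cf. [11]). Then $S_L$ is a tell-tale. Otherwise the learner would have to output both $L$ and a smaller $L'$ on $S_L\cup S_{L'}$. The characteristic sets of [18, 19] are tell-tales as well.

**Theorem 4** *Let $\sigma=\sharp\Sigma$. For every $n\ge1$, there is a pattern $p$ of length $(3\sigma+2)n$ such that, in any class containing $\mathcal{RPL}_2^1$, every tell-tale of $L(p)$ has at least $(\sigma/(\sigma-1))^n$ strings.*

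*Proof.* Let $Y=c_1\cdots c_\sigma$ list the letters of $\Sigma$. Let $Z$ be a list of the letters other than $a$, written twice in succession. For $y\in\{1,\dots,\sigma\}^n$, put
$$p=(a\,x\,Y\,a\,Z\,a)^n,\qquad q'_y=r_1\cdots r_n\,x,\qquad r_i=x\,c_{y_i}\,x^{\sigma-y_i+1}a .$$
The pattern $q'_y$ is sparse. A string of $L(p)$ is a product of $n$ factors $a\,u_iYaZa$, and $r_i$ embeds in the $i$th factor.

Suppose that each $u_i$ is one letter different from $c_{y_i}$. The greedy map sends $c_{y_i}$ into $Y$, and the following variables use up $Ya$. The last symbol of $r_i$ then goes to the last letter of the factor. Nothing is left for the final $x$. Hence $L(p)\not\subseteq L(q'_y)$.

Suppose instead that some $u_i$ begins with $c_{y_i}$. Then $r_i$ embeds in $a\,u_iYa$ and leaves $Za$ unused. For each later $r_j$, embed $xc_{y_j}$ in the unused $Za$, and embed the rest in the part $Ya$ of the $j$th factor. This again leaves $Za$. So the string belongs to $L(q'_y)$.

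For a uniformly random $y$, a given string of $L(p)$ therefore lies outside $L(q'_y)$ with probability at most $(1-1/\sigma)^n$. If $S\subseteq L(p)$ has fewer than $(\sigma/(\sigma-1))^n$ strings, then some $y$ satisfies $S\subseteq I(\{p,q'_y\})\subsetneq L(p)$. ∎

Theorem 3 gives very long increasing sequences of languages with short expressions. We apply Gold's argument [10] to them.

**Theorem 5** *For every $n\ge1$, there is an intersection $L$ of two pattern languages, with patterns of length at most $505n$, that has the following property. Every machine inferring $\mathcal{RPL}_3^1$ changes its guess at least $2^n-1$ times on some text for $L$ whose first string has length $505n$. No restriction is placed on the running time or the guesses of the machine.*

*Proof.* Take $(P,e)$ from Theorem 3(1), and put $L=I(P)$. Read assignments as binary numbers, with the most significant bit first. For each $\zeta\in\{0,1\}^n$, the function "$z\ge\zeta$" is a chain: take $l_i=z_i$, with $\circ_i=\wedge$ if $\zeta_i=1$ and $\circ_i=\vee$ otherwise. So the languages
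$$L_\zeta=L\setminus\{e(z)\mid z<\zeta\}$$
belong to $\mathcal{RPL}_3^1$. They satisfy
$$e(1^n)\in L_{2^n-1}\subsetneq\dots\subsetneq L_1\subsetneq L_0=L.$$

Start with the example $e(1^n)$. For $\zeta=2^n-1,\dots,0$ in turn, continue with a text for $L_\zeta$ until the machine guesses $L_\zeta$. This must happen, because all earlier examples belong to $L_\zeta$. Finally, complete the sequence to a text for $L$. The machine has guessed $2^n$ different languages. ∎

Note that for $\mathcal{RPL}_*$ both theorems are optimal up to the base. A string $w$ of length $N$ is generated by at most $3^N$ patterns, since each of its letters is a constant, begins the image of a variable, or continues one. Consider the machine that guesses the intersection of all pattern languages containing the examples. It infers $\mathcal{RPL}_*$, with at most $3^N$ mind changes after the first example $w$. Likewise, a language $L\in\mathcal{RPL}_*$ containing $w$ has a tell-tale of at most $3^N+1$ strings: take $w$, and one string of $L\setminus L(q)$ for each pattern $q$ generating $w$ for which there is one. We do not know whether Theorem 5 holds for machines that infer only $\mathcal{RPL}_2^1$.

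Finally, we give the learner negative examples and membership queries, in the model of [5]. A *predictor* for $\mathcal{RPL}_m^k$ receives a bound $N$ on the lengths of the target's patterns. It may draw labelled examples from an unknown distribution on the strings of length at most $N$, and it may ask whether strings of its choice belong to the target. It then receives a fresh string from the distribution. Without further queries, it must label that string correctly with probability at least $3/4$.

We use the following assumption.

**(PRF)** There are a constant $c\ge1$ and keyed functions $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$, each with a formula of size at most $\lambda^c$, such that no probabilistic polynomial time oracle algorithm distinguishes $f_\kappa$, for a random key $\kappa$, from a uniformly random function with non-negligible advantage.

By the constructions of Naor and Reingold [15], it follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

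The plan of the next proof is that of Angluin and Kharitonov [5], who build on [17]. Some members of an intersection compare repeated copies of an input, and one member computes on them. Theorem 3 makes this possible for patterns.

**Theorem 6** *For fixed integers $k,m\ge1$, the class $\mathcal{RPL}_m^k$ has a predictor running in time $N^{O(km)}$. Under (PRF), there is an $\varepsilon>0$ such that, for all $k\ge1$ and $m\ge7$, it has no predictor running in time $O(N^{\varepsilon m})$.*

*Proof.* The target has a deterministic automaton with at most $(N+2)^{km}$ states. Angluin's algorithm [3], with equivalence queries replaced by sampling, runs in time polynomial in this number and in $N$. This gives the upper bound.

For the lower bound, let $\mu=\lfloor(m-3)/4\rfloor$. Then $4\mu+3\le m$ and $\mu\ge m/10$. For large $\lambda$, put $d=\lceil\log_2\lambda\rceil$ and $n=\mu d\le\lambda$. Setting the last $\lambda-n$ inputs of $f_\kappa$ to $0$ gives a function $F$ of $n$ variables with a formula of size at most $s=\lceil\lambda^c\rceil$.

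Take $(P,e)$ and $N$ from Theorem 3(2). Since $\mu\le\lambda$ and $2^d\le2\lambda$, we have $N\le\lambda^{c'}$ for a constant $c'$ that does not depend on $m$. Put $\varepsilon=1/(20c')$. A predictor running in time $O(N^{\varepsilon m})$ then takes $O(\lambda^{\mu/2})$ steps. This is polynomial in $\lambda$, and it is $o(2^n)$ because $2^n\ge\lambda^\mu$.

Given an oracle $f$, write $F(z)=f(z0^{\lambda-n})$, and simulate the predictor for that many steps. Supply examples $(e(z),F(z))$ with $z$ uniform. Answer a membership query $w$ by

- "no" if $w\notin I(P)$,
- $F(z)$ if $w=e(z)$,
- "yes" otherwise.

At the end, give the predictor $e(z)$ for a fresh uniform $z$, and accept if it answers $F(z)$. The simulation takes time polynomial in $\lambda$.

If $f=f_\kappa$, every answer is correct for the target $I(P\cup\{q_F\})\in\mathcal{RPL}_m^1$. So we accept with probability at least $3/4$. If $f$ is uniformly random, then with probability $1-o(1)$ the last $z$ differs from all points evaluated before. So we accept with probability at most $1/2+o(1)$. This contradicts (PRF). ∎

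Note that, under (PRF), no predictor for $\mathcal{RPL}_*$ runs in time polynomial in $N$ and the number of patterns. Since equivalence queries can be replaced by sampling, the class is then not exactly learnable in polynomial time from membership and equivalence queries either, with any hypotheses that can be evaluated in polynomial time.
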